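# The Minimax Price of FDR Control for the F1-Score in Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Benjamini–Hochberg (g-BH) procedure of Ma, Zou and Liu (2024) controls the false discovery rate (FDR) in out-of-distribution (OOD) detection and improves the F1-score in their experiments. We determine how far any decision rule can combine these two properties. The observations are independent, and in-distribution (ID) is the positive class. Suppose that the best threshold on the score has F1-score at least $F$. For all $\alpha,F\in(0,1)$, we find the exact large-sample limit $G_\alpha(F)$ of the worst-case expected F1-score attainable under distribution-free FDR control at level $\alpha$. When $F\ge 2\sqrt{2+\alpha}-2$,

$$G_\alpha(F)=\frac{2\big(\sqrt{\alpha F(2-F)(1-F+\alpha)}-\alpha\big)}{1-F}.$$

A randomized rule with finite-sample FDR control attains the limit without OOD labels. In the displayed range it does not need to know $F$. For $\alpha=0.05$ and $F=0.95$, the optimal guarantee is about $0.825$, while the worst-case guarantee of every g-BH procedure is zero. We also find the exact limit when the false discovery proportion must be controlled with a prescribed probability.

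## 1. Introduction

A deployed classifier meets inputs unlike its training data, and OOD detection aims to flag them. A detector has two parts: a score function $s(\cdot)$, which is large on ID inputs, and a rule that turns scores into decisions. The usual empirical decision rule (e-DR) accepts an input if its score exceeds the 5% quantile of the ID validation scores.

Ma et al. (2024) drew attention to the second part. They treat a test batch as a multiple testing problem and propose the g-BH procedure. They prove that it controls the FDR, and they bound its false positive rate in a sparse location model. Their practical comparison with the e-DR uses the F1-score, with ID as positive, and they attribute their gains partly to FDR control. Their theorems, however, do not concern the F1-score. This leaves a question:

> *Given a good score function, how large an F1-score can a decision rule guarantee while provably controlling the FDR?*

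Earlier work compares particular FDR procedures with the Bayes classifier (Bogdan et al., 2011; Neuvial & Roquain, 2012; Soloff et al., 2024), or maximizes power in a specified mixture model (Heller & Rosset, 2021; Nie & Wu, 2023). We optimize over all rules and take the worst case over all score distributions and OOD proportions. Our contributions are as follows.

(1) We prove that no rule with distribution-free FDR control guarantees more than an explicit value $G_\alpha(F)$, however much data it has. Without the FDR constraint, the large-sample guarantee is $F$. For fixed $\alpha<1/4$ and $F\to1$, the constraint multiplies the loss $1-F$ by $\alpha+1/(4\alpha)$.

(2) We construct a randomized *gated threshold* procedure that controls the FDR at every sample size. It attains $G_\alpha(F)$ up to $O(\sqrt{\log\nu/\nu})$ when there are at least $\nu$ calibration examples and $\nu$ ID test examples. In general it takes a target F1-score as input. A version without this input is optimal simultaneously for all $F>2\sqrt{2+\alpha}-2$.

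(3) We bound the guarantees of g-BH and of BH adjusted by the true ID proportion. At $\alpha=0.05$ and the values of $F$ in Table 1, both fall well short of $G_\alpha$. We also solve the minimax problem under control of the false discovery proportion in probability.

Section 2 states the problem, Section 3 gives the procedure, and Section 4 gives the matching bounds. Section 5 compares them with existing rules. Related work is in Appendix A and the proofs are in Appendices B and C.

## 2. Preliminaries

### 2.1. Background

The score function is trained beforehand and treated as fixed. We observe $m$ calibration scores $S_1^{cal},\dots,S_m^{cal}$ and $n$ test scores $S_1,\dots,S_n$, all independent. An unknown set $\mathcal N_0\subset[n]$ of size $n_0\ge1$ indexes the ID test examples, and $n_1=n-n_0$. Calibration scores and ID test scores have law $P_{in}$. The other test scores have law $P_{out}$. A *problem* is a choice of $(m,n,\mathcal N_0,P_{in},P_{out})$.

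A *decision rule* maps the scores, and possibly an independent random seed, to a set $\mathcal R\subset[n]$ of examples declared OOD. It is defined for every $(m,n)$ and need not be a threshold rule. Its false discovery proportion and F1-score are

$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal N_0|}{\max\{|\mathcal R|,1\}},\qquad \mathrm{F1}=\frac{2|\mathcal R^c\cap\mathcal N_0|}{n_0+|\mathcal R^c|}.$$

**Definition 2.1 (Valid rule).** A rule is *$\alpha$-valid* if $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]\le\alpha$ on every problem.

### 2.2. A Minimax Perspective on Decision Rules

Write $u_{in}(t)=P_{in}([t,\infty))$ and $u_{out}(t)=P_{out}([t,\infty))$. We measure the quality of the score by the population F1-score of its best threshold:

$$F^*=\sup_t\frac{2n_0u_{in}(t)}{n_0+n_0u_{in}(t)+n_1u_{out}(t)}.\tag{1}$$

**Definition 2.2 (Guarantee).** Let $\mathcal P_\nu(F)$ be the class of problems with $\min\{m,n_0\}\ge\nu$ and $F^*\ge F$. The *guarantee* of a rule $\mathcal R$ is

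$$W_\nu(\mathcal R,F)=\inf_{\mathcal P_\nu(F)}\mathbb E[\mathrm{F1}].$$

### 2.3. The g-BH Procedure

The empirical p-values are $p_i=(1+|\{j:S_j^{cal}\le S_i\}|)/(m+1)$. The g-BH procedure rejects the $i^*$ smallest, where $i^*=\max\{i:f(p_{(i)})\le\alpha i/n\}$ and $\max\emptyset=0$. The function $f$ belongs to one of the classes

$$\mathcal F_1=\Big\{f:f(0+)=0,\ f'>0,\ \int_0^1\frac{dx}{f(x)}\le1\Big\},\qquad \mathcal F_2=\{f:f(0+)=0,\ f'\ge1\}.$$

Taking $f(x)=x$ gives the BH procedure (Benjamini & Hochberg, 1995). *Oracle BH* is BH at level $\alpha n/n_0$. It is the benchmark that adaptive procedures aim to imitate (Storey et al., 2004; Gao & Roquain, 2026).

## 3. Gated Threshold Procedure

The g-BH procedure lets the FDR level determine its threshold. We instead choose the threshold for its F1-score, and let the level determine the probability of using it.

Define

$$\hat u(t)=\frac{|\{j:S_j^{cal}\ge t\}|}{m},\qquad a(t)=|\{i:S_i\ge t\}|,\qquad \mathcal T=\{t:a(t)\ge1\}.$$

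**Definition 3.1 (Gated threshold procedure, GT).** Fix $0<\delta<\alpha<1$. Put $L=\frac12\log(4/\delta)$ and $\epsilon(N)=\sqrt{L/m}+\sqrt{L/N}$.

1. Bound the number of ID examples by
$$\hat N=\max\big\{N\in[n]:N(\hat u(t)-\epsilon(N))\le a(t)\text{ for all }t\in\mathcal T\big\},$$
and set $\bar u(t)=\hat u(t)-\epsilon(\hat N)$.
2. Choose $\hat t\in\mathcal T$ in one of two ways. *GT with target $F$* maximizes $(2\bar u(t)-F)/a(t)$. *Target-free GT* maximizes $\bar u(t)/(\hat N+a(t))$.
3. Set $b=n-a(\hat t)$, $\hat V=\hat N(1-\bar u(\hat t))$ and $q=\min\{1,(\alpha-\delta)b/\hat V\}$.
4. With probability $q$, output $\mathcal R=\{i:S_i<\hat t\}$. Otherwise output $\mathcal R=\emptyset$.

The procedure is well defined, since $N=1$ is always feasible and $\bar u<1$. Only thresholds equal to an observed score need to be examined.

**Theorem 3.2.** *Both versions of GT are $\alpha$-valid for all $m,n\ge1$. Their FDR is at most $\alpha$ even if the OOD scores depend arbitrarily on one another and on the ID scores, provided that the calibration and ID test scores are i.i.d.*

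The proof is in Appendix B.1.

## 4. F1-Score under FDR Control

### 4.1. Analytical Framework

**Definition 4.1.** For $\alpha,F\in(0,1)$, let

$$u_F=\frac{F}{2-F},\qquad k_F(u)=\frac{(1-u)(u-F/2)}{\alpha u},$$

and define

$$G_\alpha(F)=\min_{u\in[u_F,1],\ q\in[0,1]}\ F\left(q+\frac{1-q}{u+q\,k_F(u)}\right).\tag{2}$$

Here $u$ represents the true positive rate of a threshold whose F1-score is $F$, and $q$ is the probability with which a valid rule can afford to use it. The quantity $F/(u+qk_F(u))$ is the F1-score of accepting every input in the corresponding problem.

We also put

$$\bar F_\alpha=2\sqrt{2+\alpha}-2,\qquad h_\alpha(F)=\frac{2\big(\sqrt{\alpha F(2-F)(1-F+\alpha)}-\alpha\big)}{1-F}.$$

Note that $\bar F_\alpha<1$ exactly when $\alpha<1/4$, and that $\bar F_{0.05}\approx0.864$.

**Proposition 4.2.** *The function $G_\alpha(F)$ is locally Lipschitz in $(\alpha,F)\in(0,1)^2$. Moreover:*

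*(1) $G_\alpha(F)\le F$, with equality if and only if $\alpha\ge1-F/2$.*

*(2) If $\bar F_\alpha\le F<1$, then $G_\alpha(F)=h_\alpha(F)$.*

*(3) For fixed $\alpha<1/4$, as $F\to1$,*
$$1-G_\alpha(F)=\Big(\alpha+\frac1{4\alpha}\Big)(1-F)+O\big((1-F)^2\big).$$

The proof is in Appendix C.3.

### 4.2. Matching Bounds

The first main theorem limits every rule.

**Theorem 4.3.** *Let $\alpha,F\in(0,1)$ and $\nu\ge1$. Every rule satisfies $W_\nu(\mathcal R,F)\le F$. Every $\alpha$-valid rule satisfies*

$$W_\nu(\mathcal R,F)\le G_\alpha(F).$$

The proof is in Appendix B.2. The hard problems have a monotone likelihood ratio, so the score already orders the inputs optimally. The argument applies even if the rule is told $P_{in}$ and the mixture law of the test scores.

In the range $F\ge\bar F_\alpha$, the least favorable pair is $P_{in}=\mathrm{Unif}[0,1]$ and $P_{out}=\mathrm{Unif}[0,1-u_F]$. On the scale $-\log s$, this is an exponential location model. For $\alpha=0.05$ and $F=0.95$, about 45% of the hard test batch is OOD.

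The second main theorem shows that GT attains the bound.

**Theorem 4.4.** *Let $0<\delta<\alpha<1$, $F\in(0,1)$ and $\eta=\sqrt{2\log(4/\delta)/\nu}$. On every problem with $\min\{m,n_0\}\ge\nu$ and $F^*\ge F+5\eta$, GT with target $F$ satisfies*

$$\mathbb E[\mathrm{F1}]\ge G_{\alpha-\delta}(F)-2\eta-2\delta.\tag{3}$$

*If in addition $F\ge\bar F_\alpha$, then target-free GT also satisfies (3).*

The proof is in Appendix B.3.

**Corollary 4.5.** *For fixed $\alpha,F\in(0,1)$, as $\nu\to\infty$,*

$$G_\alpha(F)-O\Big(\sqrt{\tfrac{\log\nu}{\nu}}\Big)\le\sup_{\mathcal R\ \alpha\text{-valid}}W_\nu(\mathcal R,F)\le G_\alpha(F).$$

*Target-free GT with $\delta=\alpha/(2\sqrt\nu)$ attains the left-hand side for every fixed $F\in[\bar F_\alpha,1)$.*

The proof is in Appendix B.4. Taking $\alpha\ge1-F/2$ shows that unconstrained rules have limiting guarantee exactly $F$. Thus $F-G_\alpha(F)$ is the price of imposing FDR control.

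### 4.3. Controlling the FDP in Probability

GT exploits the fact that the FDR is an expectation: it sometimes uses a threshold whose FDP exceeds $\alpha$. A user may wish to limit how often this happens. That requirement also has an exact price. Define

$$X_\alpha(F)=\max_{u\in[u_F,1]}\{u+k_F(u)\}\ge1.$$

**Theorem 4.6.** *Fix $\alpha,\gamma,F\in(0,1)$, and take the supremum over rules with $\mathbb P(\mathrm{FDP}>\alpha)\le\gamma$ on every problem. Then*

$$\lim_{\nu\to\infty}\sup_{\mathcal R}W_\nu(\mathcal R,F)=\gamma F+(1-\gamma)\frac{F}{X_\alpha(F)}.$$

*If $F\ge\bar F_\alpha$, then $F/X_\alpha(F)=\alpha(2-F)/(1-F+\alpha)$.*

The proof is in Appendix B.5.

## 5. Comparison with Existing Decision Rules

**Proposition 5.1.** *Let $\alpha,F\in(0,1)$, $\nu\ge1$ and $v=1-u_F$.*

*(1) For every $f\in\mathcal F_1\cup\mathcal F_2$,*
$$W_\nu(\text{g-BH},F)\le\frac{2(\alpha-v)_+}{2(\alpha-v)_++v(1-\alpha)}.$$
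*In particular, the guarantee is zero when $F\le2(1-\alpha)/(2-\alpha)$.*

*(2) The guarantee of oracle BH is at most $\alpha(2-F)/(1-F+\alpha)$.*

*(3) The guarantee of the e-DR is zero when $v>0.05$.*

The proof is in Appendix C.4. Table 1 evaluates our formulas.

*Table 1. Limiting worst-case expected F1-score at $\alpha=0.05$, rounded to three decimals. The entries are computed from the formulas, not from experiments.*

| Oracle F1-score $F$ | 0.99 | 0.97 | 0.95 | 0.90 |
|---|---|---|---|---|
| Optimal under FDR control, attained by GT | 0.954 | 0.881 | 0.825 | 0.723 |
| Optimal under FDP control, as $\gamma\to0$ | 0.842 | 0.644 | 0.525 | 0.367 |
| Oracle BH, at most | 0.842 | 0.644 | 0.525 | 0.367 |
| g-BH with any $f\in\mathcal F_1\cup\mathcal F_2$, at most | 0.763 | 0 | 0 | 0 |

**Why does no choice of $f$ close the gap?** Both classes force $f(x)\ge x$, so g-BH never rejects a p-value above $\alpha$. If the best threshold lies beyond that point and most of the batch is OOD, g-BH can accept nearly everything. This produces the zeros in the table. Adjusting for the ID proportion helps, but oracle BH still rejects almost nothing when every threshold has an FDP slightly above $\alpha$. In that situation GT uses the best threshold with probability close to one.

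## 6. Conclusion

We determined the largest worst-case F1-score that distribution-free FDR control permits in large samples, and gave a rule that attains it. In the worst case, g-BH can be improved substantially, but at any level $\alpha<1-F/2$ no valid rule can guarantee the F1-score of the best threshold. These results do not contradict the benchmark gains of Ma et al. (2024) or their analysis of a specific sparse model. Below $\bar F_\alpha$, our optimal rule needs a target as input, and we do not claim that one rule attains the whole curve.

## References

Abraham, K., Castillo, I., and Roquain, E. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics*, 52, 2024.

Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. Testing for outliers with conformal p-values. *Annals of Statistics*, 51, 2023.

Benjamini, Y. and Hochberg, Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B*, 57, 1995.

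Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 11, 2010.

Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J. K. Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Annals of Statistics*, 39, 2011.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chi, Z. On the performance of FDR control: constraints and a partial solution. *Annals of Statistics*, 35, 2007.

Chzhen, E. Optimal rates for F-score binary classification. arXiv:1905.04039, 2019.

Gao, Z. and Roquain, E. On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984, 2026.

Genovese, C. and Wasserman, L. A stochastic process approach to false discovery control. *Annals of Statistics*, 32, 2004.

Heller, R. and Rosset, S. Optimal control of false discovery criteria in the two-group model. *JRSS B*, 83, 2021.

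Hennhöfer, O. and Preisach, C. Beyond validity: statistical power limits in the joint discovery process of conformal anomaly detection. arXiv:2603.23205, 2026.

Jain, S., White, M., and Radivojac, P. Recovering true classifier performance in positive-unlabeled learning. In *AAAI*, 2017.

Lee, W. S. and Liu, B. Learning with positive and unlabeled examples using weighted logistic regression. In *ICML*, 2003.

Ma, X., Zou, X., and Liu, W. A provable decision rule for out-of-distribution detection. In *ICML*, 2024.

Mary, D. and Roquain, E. Semi-supervised multiple testing. *Electronic Journal of Statistics*, 16, 2022.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

Neuvial, P. and Roquain, E. On false discovery rate thresholding for classification under sparsity. *Annals of Statistics*, 40, 2012.

Nie, Y. and Wu, Y. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv preprint, 2023.

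Parambath, S. P., Usunier, N., and Grandvalet, Y. Optimizing F-measures by cost-sensitive classification. In *NeurIPS*, 2014.

Rabinovich, M., Ramdas, A., Jordan, M. I., and Wainwright, M. J. Optimal rates and tradeoffs in multiple testing. *Statistica Sinica*, 30, 2020.

Soloff, J. A., Xiang, D., and Fithian, W. The edge of discovery: controlling the local false discovery rate at the margin. *Annals of Statistics*, 52, 2024.

Storey, J. D., Taylor, J. E., and Siegmund, D. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *JRSS B*, 66, 2004.

## A. Related Work

**OOD Detection with FDR Control.** Bates et al. (2023) and Mary & Roquain (2022) prove FDR control for BH with empirical p-values. Mary & Roquain (2022) and Hennhöfer & Preisach (2026) identify power limits caused by small calibration sets. The limit in Theorem 4.3 persists with unlimited calibration data. Optimal error rates in sparse location models, of the type analyzed by Ma et al. (2024), are given by Rabinovich et al. (2020) and Abraham et al. (2024).

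**FDR Control and Classification.** Bogdan et al. (2011) and Neuvial & Roquain (2012) show that BH at a suitable level is asymptotically optimal for classification in sparse models. Soloff et al. (2024) show that its regret at a fixed level depends strongly on the alternative. Their support line procedure chooses a threshold by minimizing an estimated loss, as GT does.

Two ideas that we use come from this literature. Chi (2007) showed that a bounded likelihood ratio obstructs FDR control at small levels, and the same mechanism gives our inequality (5). Heller & Rosset (2021) and Nie & Wu (2023) showed that optimal FDR rules can alternate between many rejections and none. These two papers are the closest to ours, but they optimize power in a given model. What is new here is the distribution-free minimax curve (2), its closed form, and the valid rules that attain it.

**F1-Score without Negative Labels.** Lee & Liu (2003) propose a proxy for the F1-score that needs only positive and unlabeled data. Jain et al. (2017) correct performance estimates using the class prior, and Chzhen (2019) gives minimax rates when both labels are available. None of them imposes FDR control. The non-identifiability of the mixing proportion, and confidence bounds like $\hat N$, appear in Genovese & Wasserman (2004) and Blanchard et al. (2010). The targeted version of Step 2 uses the linearity of F1 level sets (Parambath et al., 2014).

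## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.2

Let $\tilde u(t)$ be the fraction of ID test scores that are at least $t$. Let $\mathcal E$ be the event

$$\sup_t|\hat u-u_{in}|\le\sqrt{L/m}\quad\text{and}\quad\sup_t|\tilde u-u_{in}|\le\sqrt{L/n_0}.$$

By Lemma D.1, $\mathbb P(\mathcal E^c)\le4e^{-2L}=\delta$.

On $\mathcal E$, every $t$ satisfies $n_0(\hat u(t)-\epsilon(n_0))\le n_0\tilde u(t)\le a(t)$. Hence $\hat N\ge n_0$. The function $N\mapsto N(1-\hat u(\hat t)+\epsilon(N))$ is increasing, so the number of ID test scores below $\hat t$ satisfies

$$n_0(1-\tilde u(\hat t))\le n_0\big(1-\hat u(\hat t)+\epsilon(n_0)\big)\le\hat V.\tag{4}$$

On $\mathcal E$, the expected FDP given the scores is therefore at most $q\hat V/\max\{b,1\}\le\alpha-\delta$. On $\mathcal E^c$ it is at most one. Thus $\mathrm{FDR}\le\alpha$. No property of the OOD scores was used. ∎

### B.2. Proof of Theorem 4.3

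We show that, for all $0<F'<F<1$, the guarantee $W_\nu(\mathcal R,F')$ is at most $F$ for every rule, and at most $G_\alpha(F)$ for valid rules. Letting $F\downarrow F'$ and using the continuity of $G_\alpha$ then proves the theorem at $F'$.

**Step 1: one law of the data with two explanations.** Fix

$$u\in[u_F,1),\qquad \omega>\frac{1-u}{u-F/2},$$

and put $x=2u/F-1\ge u$ and $p=1/(1+\omega)$. Let $P_{in}=\mathrm{Unif}[0,1]$. Call a score *high* if it is at least $1-u$, and *low* otherwise.

Let $M$ be the law on $[0,1]$ with density $p/u$ on high scores and $p\omega/(1-u)$ on low scores. The second density is larger, so $p/u<1$. For every $0<\pi\le p/u$,

$$P_{out}^\pi=\frac{M-\pi P_{in}}{1-\pi}$$

is a probability law with a nonincreasing density.

Under $Q_\pi$, each test example is independently ID with probability $\pi$, and OOD scores have law $P_{out}^\pi$. Let $n\to\infty$, with any calibration sizes $m\ge\nu$. The test scores are i.i.d. from $M$, so the joint law of the scores and $\mathcal R$ does not depend on $\pi$. Given the scores and the seed, the labels are independent. The conditional probability of being ID is $\pi u/p$ for a high score and $\pi(1-u)/(p\omega)$ for a low score.

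**Step 2: validity at $\pi=p/u$.** The two conditional probabilities are now $1$ and $\ell=(1-u)/(u\omega)<1$. The conditional expectation of the FDP is thus at least $\ell\,\mathbb 1\{\mathcal R\ne\emptyset\}$. On the other hand, conditioning on the labels shows that a valid rule has FDR at most $\alpha$ under $Q_\pi$; when $n_0=0$, the FDP is zero. Hence

$$\mathbb P(\mathcal R\ne\emptyset)\le\frac\alpha\ell=\frac{\alpha u\omega}{1-u}.\tag{5}$$

By Step 1, this bound holds under every $Q_\pi$.

**Step 3: F1-score at $\pi=p/x$.** The two conditional probabilities are now $u/x$ and $(1-u)/(x\omega)$. Let $A_H$ and $A_L$ count the accepted high and low scores, and let $TP=|\mathcal R^c\cap\mathcal N_0|$. Chebyshev's inequality, applied conditionally in the case of $TP$, gives

$$TP=A_H\frac ux+A_L\frac{1-u}{x\omega}+O_P(\sqrt n),\qquad n_0=\frac{pn}x+O_P(\sqrt n),\qquad A_H\le pn+O_P(\sqrt n).$$

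Since $2u/x-F=F/x$,

$$2TP-F(n_0+A_H+A_L)=\frac Fx(A_H-pn)+A_L\Big(\frac{2(1-u)}{x\omega}-F\Big)+O_P(\sqrt n).$$

The coefficient of $A_L$ is negative by the choice of $\omega$. Therefore every rule has $\mathrm{F1}\le F+o_P(1)$.

On the event $|\mathcal R|\le\sqrt n$, we have $\mathrm{F1}=F_0+o_P(1)$, where

$$F_0=\frac{2\pi}{1+\pi}=\frac{F}{u+(u-F/2)\omega}<F.$$

Next, condition on the labels. Since $(1-\pi)u_{out}(1-u)/\pi=x-u$, the ratio in (1) at $t=1-u$ converges in probability to $2u/(1+x)=F$. The resulting problem thus lies in $\mathcal P_\nu(F')$ with probability tending to one. As $0\le\mathrm{F1}\le1$, we obtain

$$W_\nu(\mathcal R,F')\le F_0+(F-F_0)\limsup_{n\to\infty}\mathbb P(|\mathcal R|>\sqrt n)\le F.\tag{6}$$

**Step 4: choice of parameters.** If $G_\alpha(F)=F$, then (6) suffices. Otherwise a minimizer $(u,q)$ in (2) satisfies $u+qk_F(u)>1$, and in particular $u<1$. Take $\omega=q(1-u)/(\alpha u)$. This choice is allowed because $(u-F/2)\omega=qk_F(u)>1-u$. The right-hand side of (5) equals $q$, so (6) gives

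$$W_\nu(\mathcal R,F')\le qF+(1-q)F_0=G_\alpha(F).\qquad∎$$

### B.3. Proof of Theorem 4.4

We use a deterministic lemma, proved in Appendix C.2.

**Lemma B.1.** *Let $\alpha,F,u\in(0,1)$, $\theta\ge1$ and $\theta u\le x\le B$. Put*

$$q=\min\Big\{1,\frac{\alpha(B-x)}{\theta(1-u)}\Big\},\qquad J=q\,\frac{2u}{1+x}+(1-q)\,\frac2{1+B}.$$

*(a) Suppose that $2u/(1+x)\ge F$. Then $u\ge u_F$ and $J\ge G_\alpha(F)$. Moreover, every $c\ge0$ with $\alpha(B-x)\le c\,\theta(1-u)$ satisfies*

$$\frac2{1+B}\ge\frac{F}{u+c\,k_F(u)}.\tag{7}$$

*(b) Suppose that $F\ge\bar F_\alpha$ and $(1+x/\theta)/u+\theta-1\le2/F$. Then $J\ge h_\alpha(F)$.*

*Proof of Theorem 4.4.* Note that $\eta=2\sqrt{L/\nu}$, and that $\eta<1/5$ by the assumption on $F^*$. Write

$$x(t)=\frac{a(t)}{n_0},\qquad B=\frac n{n_0},\qquad \theta=\frac{\hat N}{n_0},\qquad \Phi(t)=\frac{2\bar u(t)}{1+x(t)}.$$

On the event $\mathcal E$ of Appendix B.1, we have $\theta\ge1$ and $\epsilon(\hat N)\le\eta$. Hence, for all $t$,

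$$u_{in}(t)-\tfrac32\eta\le\bar u(t)\le\tilde u(t)+\eta.\tag{8}$$

The definition of $\hat N$ also gives $\theta\bar u(t)\le x(t)\le B$ for $t\in\mathcal T$.

**Step 1: a good threshold exists.** Choose a deterministic $t^\circ$ at which the ratio in (1) takes a value $F^\circ\ge F^*-\eta/2$. Put $u^\circ=u_{in}(t^\circ)$ and $y=n_1u_{out}(t^\circ)/n_0$, so that $F^\circ=2u^\circ/(1+u^\circ+y)$.

Let $Z$ count the OOD scores that are at least $t^\circ$. By Lemma D.2 with $z=2L$, with probability at least $1-\delta/4$,

$$Z/n_0\le y+\eta\sqrt y+\eta^2/2\le y+\eta(1+y).$$

Let $\mathcal E'$ be the intersection of this event with $\mathcal E$. We work on $\mathcal E'$, which has probability at least $1-2\delta$. There,

$$1+x(t^\circ)=1+\tilde u(t^\circ)+Z/n_0\le(1+u^\circ+y)(1+\tfrac32\eta).$$

Since $2u^\circ\ge F^\circ>\frac92\eta$, both $\bar u(t^\circ)$ and $\tilde u(t^\circ)$ are positive. In particular, $t^\circ\in\mathcal T$. By (8),

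$$\Phi(t^\circ)\ge\frac{F^\circ-3\eta}{1+\frac32\eta}\ge F^\circ-\tfrac92\eta\ge F.\tag{9}$$

**Step 2: GT with target $F$.** The inequality $\Phi(t)\ge F$ is equivalent to $(2\bar u(t)-F)/x(t)\ge F$, and $\hat t$ maximizes the left-hand side. So (9) implies $\Phi(\hat t)\ge F$. Apply Lemma B.1(a) at level $\alpha-\delta$, with $u=\bar u(\hat t)$ and $x=x(\hat t)$. The $q$ of the lemma is the $q$ of the procedure, and we get $J\ge G_{\alpha-\delta}(F)$.

**Step 3: target-free GT.** Now $\hat t$ maximizes $\bar u(t)/(1+x(t)/\theta)$, so $\bar u(\hat t)>0$. Using (9) and $x(t^\circ)\ge\theta\bar u(t^\circ)$,

$$\frac{1+x(\hat t)/\theta}{\bar u(\hat t)}\le\frac{1+x(t^\circ)}{\bar u(t^\circ)}-\frac{x(t^\circ)}{\bar u(t^\circ)}\Big(1-\frac1\theta\Big)\le\frac2F-(\theta-1).$$

If $F\ge\bar F_{\alpha-\delta}$, Lemma B.1(b) and Proposition 4.2(2) give $J\ge G_{\alpha-\delta}(F)$. This covers $F\ge\bar F_\alpha$, because $\bar F_\alpha$ increases with $\alpha$.

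**Step 4: conclusion.** By (8), the F1-score of the threshold $\hat t$ is $2\tilde u(\hat t)/(1+x(\hat t))\ge\Phi(\hat t)-2\eta$. The F1-score of $\mathcal R=\emptyset$ is $2/(1+B)$. On $\mathcal E'$, the expected F1-score given the scores is therefore at least $J-2\eta$. Taking expectations proves (3). ∎

### B.4. Proof of Corollary 4.5

The right-hand inequality is Theorem 4.3. For the left-hand one, take $\delta=\alpha/(2\sqrt\nu)$, so that $\eta=O(\sqrt{\log\nu/\nu})$. For large $\nu$, apply Theorems 3.2 and 4.4 with $F-5\eta$ in place of $F$, and use the local Lipschitz property of $G$. If $F>\bar F_\alpha$, then eventually $F-5\eta\ge\bar F_\alpha$, so the same argument covers target-free GT.

It remains to treat target-free GT at $F=\bar F_\alpha$. For large $\nu$, choose $\alpha'\le\alpha-\delta$ with $\alpha-\alpha'=O(\eta)$ and $\bar F_{\alpha'}\le F-5\eta$. Step 3 above, applied with $F-5\eta$ at level $\alpha'$, gives a value $J'\ge G_{\alpha'}(F-5\eta)$. Its gate probability $q'$ satisfies $\frac{\alpha'}{\alpha}q\le q'\le q$. Both F1 terms in $J$ lie in $[0,1]$, so $|J-J'|\le q-q'=O(\eta)$. Step 4 then gives the claim. ∎

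### B.5. Proof of Theorem 4.6

**Impossibility.** Use the construction of Appendix B.2. If $X_\alpha(F)=1$, then (6) suffices. Otherwise, let $u<1$ attain $X_\alpha(F)$ and take an allowed $\omega$ slightly below $(1-u)/(\alpha u)$. Then $\ell>\alpha$.

Under $Q_{p/u}$, on the event $|\mathcal R|>\sqrt n$, the FDP has conditional mean at least $\ell$ and conditional variance at most $1/(4\sqrt n)$. It therefore exceeds $\alpha$ with conditional probability tending to one, uniformly. Hence $\limsup_n\mathbb P(|\mathcal R|>\sqrt n)\le\gamma$.

Insert this into (6) and let $\omega\uparrow(1-u)/(\alpha u)$, so that $F_0\to F/X_\alpha(F)$. Finally, let $F\downarrow F'$ and use the continuity of $X_\alpha$.

**Attainment.** Take $\delta=\min\{\alpha,\gamma\}/(2\sqrt\nu)$. Run GT with target $F_\nu=F-5\eta$, but set $q=1$ if $\hat V\le\alpha b$ and $q=\gamma-\delta$ otherwise. By (4), $\mathbb P(\mathrm{FDP}>\alpha)\le\delta+(\gamma-\delta)=\gamma$.

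On $\mathcal E'$ we have $\Phi(\hat t)\ge F_\nu$, as before. If $\hat V>\alpha b$, then (7) with $c=1$ gives $2/(1+B)\ge F_\nu/X_\alpha(F_\nu)$. In both cases, the conditional expected F1-score is at least

$$(\gamma-\delta)F_\nu+(1-\gamma+\delta)\frac{F_\nu}{X_\alpha(F_\nu)}-2\eta.$$

This tends to the claimed limit, and $\mathbb P(\mathcal E')\ge1-2\delta\to1$.

**Closed form.** The function

$$u+k_F(u)=\frac1\alpha\Big(1+\frac F2-(1-\alpha)u-\frac F{2u}\Big)$$

is concave. It is maximized over $[u_F,1]$ at $u_F$ whenever $(2-F)^2\le2(1-\alpha)F$.

If $F\ge\bar F_\alpha$, then $F>0.8$ and $\alpha+1-F\le1/4$. So $(2-F)^2<1.44$ and $2(1-\alpha)F\ge1.5$. Substituting $u_F$ gives the stated value. ∎

## C. Proofs of Propositions and Lemmas

### C.1. Two Properties of $h_\alpha$

**Lemma C.1.** *Let $\bar F_\alpha\le F\le K<1$ and write $h=h_\alpha$. Then*

$$h(F)=\min_{q\in[0,1]}F\Big(q+\frac{1-q}{u_F+qk_F(u_F)}\Big),\tag{10}$$

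$$\frac2{h(F)}-1\ge\Big(\frac2{h(K)}-1\Big)\exp\Big(\frac2F-\frac2K\Big).\tag{11}$$

*Proof.* The assumption $F\ge\bar F_\alpha$ is equivalent to $4(\alpha+1-F)\le F^2$, and it implies $F>2\alpha$. Put

$$k=k_F(u_F)=\frac{F(1-F)}{\alpha(2-F)},\qquad X=u_F+k=\frac{F(1-F+\alpha)}{\alpha(2-F)}.$$

Since $F>2\alpha$, we have $X>1$. With $z=u_F+qk\in[u_F,X]$,

$$q+\frac{1-q}z=1-\frac{X+1-z-X/z}k.$$

This is minimized at $z=\sqrt X$, where it equals $(2\sqrt X-1-u_F)/k$. Multiplying by $F$ gives (10). In particular, $0<h(F)\le F$.

For (11), put $d=1-F$, $y=\alpha+d$ and $s=\sqrt{(1+d/\alpha)(1-d^2)}$. Then

$$h(F)=\frac{2\alpha(s-1)}d=\frac{2(1-dy)}{1+s}.\tag{12}$$

Differentiating in $F$ and using $0<1-dy\le1-d^2$,

$$\frac{h'}h=\frac{y+d}{1-dy}+\frac s{1+s}\Big(\frac1{2y}-\frac d{1-d^2}\Big)\ge y+\frac s{2y(1+s)}.$$

On the other hand, $4y\le F^2$ gives

$$\frac{2-h}{F^2}=\frac{2(s+dy)}{(1+s)F^2}\le\frac s{2y(1+s)}+\frac d{2(1+s)}\le\frac{h'}h.$$

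Thus, on $[\bar F_\alpha,1)$, the derivative of $\log(2/h-1)$ is $-2h'/(h(2-h))\le-2/F^2$. Integrating from $F$ to $K$ proves (11). ∎

### C.2. Proof of Lemma B.1

**(a)** We have $u\le x\le2u/F-1$, which implies $u\ge u_F$. Since $\theta\le x/u$,

$$1+B\le1+x+\frac{c\,x(1-u)}{\alpha u}\le\frac2F\big(u+c\,k_F(u)\big).$$

This is (7). If $q=1$, then $J\ge F\ge G_\alpha(F)$. If $q<1$, then (7) applies with $c=q$, and (2) gives $J\ge G_\alpha(F)$.

**(b)** Define

$$K=\frac{2u}{1+x/\theta},\qquad z=\frac2{1+B/\theta}.$$

These are the two F1-scores that would apply if the ID count were $\theta$ times larger. The hypothesis reads $2/F-2/K\ge\theta-1$, so $K\ge F$. Also, $x/\theta\ge u$ implies $K<1$ and $u\ge u_K$.

We first show that

$$qK+(1-q)z\ge h_\alpha(K).\tag{13}$$

For $q=1$, this follows from (10). For $q<1$,

$$\frac2z=\frac{2u}K+\frac{q(1-u)}\alpha.$$

With $K$ and $q$ fixed, the right-hand side is affine in $u\in[u_K,1]$, so it is bounded by its larger endpoint value. Since $k_K(u_K)=K(1-u_K)/(2\alpha)$, we get

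$$z\ge\min\Big\{K,\ \frac K{u_K+qk_K(u_K)}\Big\}.$$

Together with (10), this proves (13).

We now pass to the true ID count. Define

$$\varphi(w)=\frac2{1+\theta(2/w-1)}=\frac{2w}{2\theta-(\theta-1)w}.$$

This function is increasing and convex on $(0,2]$, and

$$\varphi(z)=\frac2{1+B},\qquad \varphi(K)=\frac{2u}{u+\theta(1-u)+x}\le\frac{2u}{1+x}.$$

Jensen's inequality and (13) give $J\ge\varphi(h_\alpha(K))$. Finally, (11) and $e^{\theta-1}\ge\theta$ give

$$\frac2{h_\alpha(F)}-1\ge\theta\Big(\frac2{h_\alpha(K)}-1\Big).$$

This is equivalent to $\varphi(h_\alpha(K))\ge h_\alpha(F)$. ∎

### C.3. Proof of Proposition 4.2

Substitute $u=u_F+(1-u_F)w$ in (2). Since $u\ge u_F>F/2$, the objective is smooth in $(\alpha,F,w,q)$ on $(0,1)^2\times[0,1]^2$. Its minimum over $(w,q)$ is therefore locally Lipschitz.

**(1)** Taking $q=1$ gives $G_\alpha(F)\le F$. The inequality is strict exactly when $u+k_F(u)>1$ for some $u\in[u_F,1)$. This condition reads $1-F/(2u)>\alpha$, and such a $u$ exists exactly when $\alpha<1-F/2$.

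**(2)** By (10), $G_\alpha(F)\le h_\alpha(F)$. Conversely, take $u\in[u_F,1)$ and $q\in[0,1]$, and set

$$x=\frac{2u}F-1,\qquad \theta=\frac xu,\qquad B=x+\frac{q\theta(1-u)}\alpha.$$

Then $(1+x/\theta)/u+\theta-1=2/F$, and the quantity $J$ of Lemma B.1 equals the objective in (2). By Lemma B.1(b), it is at least $h_\alpha(F)$. At $u=1$, the objective equals $F\ge h_\alpha(F)$.

**(3)** In (12), $s=1+d/(2\alpha)+O(d^2)$. Hence $h_\alpha(F)=1-\alpha d-d/(4\alpha)+O(d^2)$. ∎

### C.4. Proof of Proposition 5.1

Take $P_{in}=\mathrm{Unif}[0,1]$ and $P_{out}=\mathrm{Unif}[0,v]$. Let $m,n_0\to\infty$ with $n_1/n_0\to\rho\in(0,\infty)$. The threshold $v$ shows that $F^*\ge F$.

The empirical p-values differ from the scores by $o_P(1)$, uniformly. The empirical distribution function of the test scores converges uniformly in probability to

$$\frac{t+\rho\min\{t/v,1\}}{1+\rho}\le\kappa t,\qquad \kappa=\frac{v+\rho}{v(1+\rho)}.$$

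Suppose that a rule rejects $i^*$ examples, all with p-values at most $c_ni^*/n$, where $c_n\to c$ and $c\kappa<1$. Then $i^*/n\le c\kappa\,i^*/n+o_P(1)$. Hence $i^*/n\to0$ in probability, and $\mathbb E[\mathrm{F1}]\to2/(2+\rho)$.

**(1)** Every $f\in\mathcal F_2$ satisfies $f(x)\ge x$. So does every $f\in\mathcal F_1$, because $x/f(x)\le\int_0^x dt/f(t)\le1$. We may therefore take $c=\alpha$, and the condition $c\kappa<1$ becomes $\rho(\alpha-v)<v(1-\alpha)$. Let $\rho\uparrow v(1-\alpha)/(\alpha-v)$ if $v<\alpha$, and $\rho\to\infty$ otherwise. The condition $v\ge\alpha$ is equivalent to $F\le2(1-\alpha)/(2-\alpha)$.

**(2)** Here $c=\alpha(1+\rho)$, and the condition becomes $\rho<v(1-\alpha)/\alpha$. At the endpoint, $2/(2+\rho)=\alpha(2-F)/(1-F+\alpha)$.

**(3)** The threshold of the e-DR tends to $0.05$. If $v>0.05$, its F1-score tends to $1.9/\big(1.95+\rho(1-0.05/v)\big)$, which vanishes as $\rho\to\infty$. ∎

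## D. Some Known Results

**Lemma D.1 (Massart, 1990).** *Let $Y_1,\dots,Y_N$ be i.i.d. real random variables. For every $z>0$,*

$$\mathbb P\Big(\sup_t\Big|\frac1N\sum_{i=1}^N\mathbb 1\{Y_i\ge t\}-\mathbb P(Y_1\ge t)\Big|>z\Big)\le2e^{-2Nz^2}.$$

**Lemma D.2 (Bernstein's inequality; Boucheron et al., 2013, Chapter 2).** *If $Z$ is binomial with mean $\mu$, then for every $z>0$,*

$$\mathbb P\big(Z>\mu+\sqrt{2\mu z}+z\big)\le e^{-z}.$$
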